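# Sharp Minimax Rates for Watermark Proportions with an Inaccurate or Missing Surrogate Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the watermarked proportion of a mixed human–AI text can be estimated from its $n$ pivotal statistics. Li et al. (2025) obtained a root-$n$ error plus a remainder, which is controlled only when a surrogate model reproduces the law of the watermarked statistics. We determine the minimax error at every level of surrogate accuracy, for both watermarks that they show to be identifiable. Suppose that no next-token probability exceeds $1-\Delta$, the vocabulary has $K$ tokens, and the surrogate has total variation error at most $\rho$. The minimax error is then of order $n^{-1/2}+\min\{\rho,r_n\}$. For the inverse transform watermark, $r_n=\min\{n^{-(m-1)/(2m)},K/\sqrt n\}$ with $m=\lceil 1/(1-\Delta)\rceil$. For the Gumbel-max watermark, $r_n=n^{-(2/\pi)\arctan\sqrt\Delta}$, and our lower bound closes a polynomial gap left by Chai and Wang (2026). Not knowing $\rho$ costs a logarithm, whereas for Gumbel-max not knowing $\Delta$ costs nothing in rate. When next-token distributions can be nearly deterministic, the optimal rate is logarithmic for Gumbel-max but remains polynomial for the inverse transform.

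## 1 Introduction

Watermarks let a verifier who holds a secret key recognize text produced by a large language model (LLM) [3, 4]. Many documents are written partly by a person and partly by a model. For these, the verifier also wants to know what fraction $\varepsilon$ of the text carries the watermark.

Li, Wen, He, Wu, Long and Su [1] treated $\varepsilon$ as a mixture weight for the pivotal statistics of the text. The watermarked component of the mixture depends on the unknown next-token prediction (NTP) distributions, so they replace it by the law obtained from a surrogate model. Under moment conditions, and for $\varepsilon$ away from $0$ and $1$, their main theorem bounds the mean absolute error (MAE) of their estimator by
$$
\mathbb E|\widehat\varepsilon_{\rm opt}-\varepsilon|\lesssim \frac{\tau_n^\star+o(1)}{\sqrt n}+o_g(1). \tag{1}
$$
Here $(\tau_n^\star)^{-2}$ is the Fisher information for $\varepsilon$, and they prove a lower bound of the order of the first term. The second term tends to zero with the error of the surrogate. It does not decrease with $n$, and it has no counterpart in their lower bound. They leave open how to relax the need for an accurate surrogate.

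### 1.1 Our Contributions

Assume that every next-token probability is at most $1-\Delta$, and let $K$ be the vocabulary size. Put
$$
m=\Big\lceil\frac1{1-\Delta}\Big\rceil,\qquad \kappa=\frac2\pi\arctan\sqrt\Delta,\qquad
r_n=\begin{cases}\min\{n^{-\frac{m-1}{2m}},\,K/\sqrt n\}&\text{(inverse transform)},\\[2pt] n^{-\kappa}&\text{(Gumbel-max)}.\end{cases} \tag{2}
$$

**The optimal remainder.** If the surrogate has total variation error at most $\rho$, the minimax MAE is of order
$$n^{-1/2}+\min\{\rho,r_n\}$$
for all $n\ge1$, $\rho\in[0,1]$ and $K\ge m+2$ (Theorem 4.3). In particular, without a surrogate the inverse transform has rate $n^{-1/4}$ for every $\Delta\le1/2$ once $K\ge n^{1/4}$. It beats Gumbel-max exactly when $\Delta<3-2\sqrt2$.

**Adaptation.** We modify $\widehat\varepsilon_{\rm opt}$ so that it keeps the bound (1) and also has MAE $O(r_{n/\log n})$ however poor the surrogate is (Theorem 4.1). The logarithm is necessary (Theorem 4.4). For Gumbel-max, a single estimator attains $n^{-\kappa}$ for all $\Delta$ at once (Theorem 4.2).

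**Nearly deterministic tokens.** Suppose only that at most a fraction $u^\beta$ of the positions have top probability above $1-u$. The minimax rate is then $(\log n)^{-2\beta}$ for Gumbel-max and a power of $n$ for the inverse transform (Theorem 4.6).

### 1.2 Related Work

The closest work is by Chai and Wang [2], who study Gumbel-max without a surrogate. For known $\Delta$ they prove the upper bound $n^{-\kappa}$, so that bound is theirs. They also note that their bias–variance trade-off is optimal among bounded holomorphic functions. Their statistical lower bound, however, has exponent
$$\frac{1}{2\log 2}\operatorname{arccosh}\frac{1+2\Delta}{1-2\Delta}$$
for $\Delta\le1/18$ and exponent $1/2$ otherwise, and it is stated over vocabularies of unrestricted size. At $\Delta=0.1$ this leaves the risk between $n^{-1/2}$ and about $n^{-0.195}$. We show that $\kappa$ is the true exponent, already on four tokens when $\Delta\le1/2$. They do not treat the inverse transform, citing the lack of a closed form for its pivotal law, and we know of no earlier surrogate-free minimax rate for it. Other recent papers give lower confidence bounds for proportions [7], test local proportions [8], or localize watermarked tokens [9].

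Several of our tools have precedents. The use of complex analysis with Le Cam's method follows Polyanskiy, Suresh and Wu [10, 11], and a related power law governs the extrapolation of completely monotone functions [12]. The reduction of the lower bound to a signed mixture of NTP distributions is used in [2]. We borrow a doubling argument from Hyers [13] and a change-of-measure argument from Brown and Low [14]. Our adaptive rule is in the spirit of Lepski's method [15], and the fact that one-sided constraints can remove the usual cost of adaptation is known in other models [16]. The main new ingredients are the two explicit signed mixtures of Proposition 4.5, one of which rests on a closed form for a family of finite-vocabulary inverse transform laws.

## 2 Preliminaries

Let $\mathcal W$ be a vocabulary of size $K$, and put $L=K-1$. A pivotal statistic $Y\in[0,1]$ has a known law $\mu_0$ at an unwatermarked position. At a watermarked position with NTP distribution $P=(P_w)_{w\in\mathcal W}$ it has a law $\mu_P$ [5]. We write $F_0,F_P$ for the distribution functions, $f_0,f_P$ for the Lebesgue densities, and $\mu(v)=\int v\,d\mu$.

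**Gumbel-max watermark [3].** Here $f_0=1$ and $f_P(y)=\sum_{w:P_w>0}y^{1/P_w-1}$; see [5].

**Inverse transform watermark [4].** Order the tokens uniformly at random, and let $S_j$ be the total probability of the first $j$ of them. Let $U$ be an independent uniform variable on $[0,1]$. The watermark selects the token whose rank $I$ satisfies $S_{I-1}<U\le S_I$, and
$$Y=1-|U-(I-1)/L|.$$
Without the watermark, $I$ is uniform on $\{1,\dots,K\}$ and independent of $U$. We use these exact laws throughout.

For both watermarks, $\mu_0=\mu_P$ when $P$ is a point mass. For $\Delta\in(0,1)$ let $\mathcal P_\Delta=\{P:\max_wP_w\le1-\Delta\}$. The number $m\ge2$ in (2) satisfies $1/m\le1-\Delta<1/(m-1)$. We also use
$$
\gamma=\frac{1-(m-1)(1-\Delta)}m>0,\qquad \theta=\pi\kappa,\qquad\text{so that}\quad \cos\theta=\frac{1-\Delta}{1+\Delta}.
$$
We define $r_N$ by (2) for all real $N\ge1$. It is nonincreasing in $N$, while $\sqrt N r_N$ is nondecreasing and at least $1$. Unless stated otherwise, $c,C,C_0,\dots$ are positive constants that depend only on $\Delta$.

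## 3 Proportion Estimation Methods

### 3.1 Target Estimand

**Model 1 [1, 6].** There is a filtration $(\mathcal F_t)_{t\ge0}$ such that $P_t$ is $\mathcal F_{t-1}$-measurable, $Y_t$ is $\mathcal F_t$-measurable, and
$$Y_t\mid\mathcal F_{t-1}\sim(1-\varepsilon)\mu_0+\varepsilon\mu_{P_t},\qquad t=1,\dots,n.$$

Let $\mathcal M_\Delta$ be the class of such models with $\varepsilon\in[0,1]$ and all $P_t\in\mathcal P_\Delta$. A *surrogate* is a nonrandom probability measure $\widehat\mu$ on $[0,1]$ known to the verifier. Its error under a given model is
$$
\mathcal E=\mathbb E\,D_{\rm TV}(\bar\mu,\widehat\mu),\qquad \bar\mu=\frac1n\sum_{t=1}^n\mu_{P_t}.
$$
The error measure behind $o_g(1)$ in (1) is $\Delta_g=\mathbb E\sup|\widehat g-\bar g|/\min\{1,\widehat g\}$, where $\widehat g$ and $\bar g$ are the densities of $\widehat\mu$ and $\bar\mu$ with respect to $\mu_0$. Thus $\mathcal E\le\Delta_g/2$.

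The minimax risk with a surrogate of accuracy $\rho$ is
$$
R_n(\rho)=\sup_{\widehat\mu}\ \inf_{\widehat\varepsilon}\ \sup_{\mathcal M_\Delta:\ \mathcal E\le\rho}\mathbb E|\widehat\varepsilon-\varepsilon|,
$$
where $\widehat\varepsilon$ ranges over measurable functions of $Y_1,\dots,Y_n$. The constraint is vacuous at $\rho=1$, so $R_n(1)$ is the minimax risk without a surrogate.

### 3.2 Estimation Methods

**Without a surrogate.** We use
$$\widehat\varepsilon_{\rm free}=1-\frac1n\sum_{t=1}^nv_n(Y_t),$$
where the weight $v_n$ has mean $1$ under $\mu_0$ and a small mean under every $\mu_P$ with $P\in\mathcal P_\Delta$. For Gumbel-max, weights come from the following half-plane version of [2, Lemma 1].

**Lemma 3.1.** *Let $\phi$ be bounded and analytic on $\{\operatorname{Re}s>0\}$ and real on $(0,\infty)$. There is a real function $v_\phi$ such that, for the Gumbel-max watermark and every $P$,*
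$$\mu_P(v_\phi)=\sum_{w:P_w>0}P_w\,\phi(2/P_w-1),\qquad \mu_P(v_\phi^2)\le\sup|\phi|^2.$$

The cosine maps the strip $|\operatorname{Re}z|<\pi/2$ onto this half-plane and identifies only $z$ with $-z$. So an even analytic function of $z$ is an analytic function of $\cos z$. For $T\ge0$ define $H_T(\cos z)=\cosh(Tz)$. Then
$$
|H_T|\le e^{\pi T/2},\qquad H_T\ge1\ \text{on }(0,1],\qquad |H_T|\le1\ \text{on }[1,\infty). \tag{3}
$$
We take $v_n=v_\phi$ with $\phi(s)=H_T(s\cos\theta)/\cosh(T\theta)$ and $T=(\log n)/\pi$.

For the inverse transform, the lower tail of $Y$ suffices.

**Lemma 3.2.** *For the inverse transform watermark, every $P$ and $0<x<1$,*
$$F_P(x)=2\int_0^x\mathbb P\big(S_{\lceil Lu\rceil}\ge1-x+u\big)\,du. \tag{4}$$
*Consequently:*

1. *$f_0(y)=2\lceil Ly\rceil/K$ and $F_0(x)\ge x^2/2$.*
2. *$F_P(x)\le2F_0(x)$ for $x\le1/2$.*
3. *If $P\in\mathcal P_\Delta$, then $F_P(x)\le4^mx^{m+1}$ for $x\le\gamma/2$, and $F_P(\gamma/K)=0$.*

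We take $v_n(y)=\mathbf 1\{y\le\delta\}/F_0(\delta)$, with $\delta=n^{-1/(2m)}$ if $K\ge n^{1/(2m)}$ and $\delta=\gamma/K$ otherwise. This is the initial estimator of [1] with a particular threshold.

**With a surrogate.** Fix $\delta_0=\delta_0(\Delta)>0$ such that $F_P(\delta_0)\le F_0(\delta_0)/2$ on $\mathcal P_\Delta$. It exists by Lemma 3.2 for the inverse transform, and because $F_P(x)\le x^{1/(1-\Delta)}$ for Gumbel-max. With $\widehat F$ the empirical distribution function, set
$$
\widehat\varepsilon_{\rm sur}=\frac{F_0(\delta_0)-\widehat F(\delta_0)}{\max\{F_0(\delta_0)-\widehat\mu[0,\delta_0],\ F_0(\delta_0)/2\}}.
$$
This is the refined estimator of [1] with a truncated denominator.

**With a surrogate of unknown accuracy.** Let $\widetilde\varepsilon$ be any estimator, such as $\widehat\varepsilon_{\rm opt}$ or $\widehat\varepsilon_{\rm sur}$. Split the text into $B=\lceil\log_2n\rceil$ consecutive blocks of length $N=\lfloor n/B\rfloor$. Compute $\widehat\varepsilon_{\rm free}$ on each block and let $M$ be a median of the results. Define $\widehat\varepsilon_{\rm safe}$ by projecting $\widetilde\varepsilon$ onto $[M-16C_0r_N,\,M+16C_0r_N]$ and then onto $[0,1]$. Here $C_0$ is the constant in Theorem 4.1(a).

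**With unknown $\Delta$ (Gumbel-max).** Split the text into three consecutive blocks of length $N=\lfloor n/3\rfloor$, and put $T=(\log N)/\pi$. For integers $0\le j<\frac12\log N$ define
$$
\sigma_j=\frac1{\cosh j},\qquad \phi_j(s)=\sigma_jH_T\big(s\cos(j/T)\big),\qquad \psi_j(s)=\frac{s-1}{s+1}\phi_j(s).
$$
In each block, let $X_j$ and $W_j$ be the averages of $v_{\phi_j}(Y_t)$ and $v_{\psi_j}(Y_t)$. The statistic $W_j$ serves as a proxy for the bias of $X_j$. Choose $\hat\jmath$ to minimize $|W_j|+\sigma_j$, and record $1-X_{\hat\jmath}$. The median of the three recorded values is $\widehat\varepsilon_{\rm ada}$.

## 4 Theoretical Analysis

All proofs are in Appendix A.

### 4.1 Accuracy of the Estimators

**Theorem 4.1.** *For either watermark, every model in $\mathcal M_\Delta$ and every surrogate:*

*(a) $\mathbb E|\widehat\varepsilon_{\rm free}-\varepsilon|\le C_0r_n$, with $C_0=4$ for Gumbel-max.*

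*(b) $\mathbb E|\widehat\varepsilon_{\rm sur}-\varepsilon|\le C(n^{-1/2}+\mathcal E)$.*

*(c) For $n\ge3$,* 
$$\mathbb E|\widehat\varepsilon_{\rm safe}-\varepsilon|\le\min\big\{\mathbb E|\widetilde\varepsilon-\varepsilon|,\ Cr_{n/\log n}\big\}+1/n.$$

For Gumbel-max, part (a) recovers the rate of [2]. Part (c) with $\widetilde\varepsilon=\widehat\varepsilon_{\rm opt}$ strengthens (1) on $\mathcal M_\Delta$: the first term is unchanged, and $o_g(1)$ is replaced by $\min\{o_g(1),Cr_{n/\log n}\}$.

**Theorem 4.2.** *There is an absolute constant $C$ such that, for the Gumbel-max watermark, all $n\ge6$, all $\Delta\in(0,1)$ and every model in $\mathcal M_\Delta$,*
$$\mathbb E|\widehat\varepsilon_{\rm ada}-\varepsilon|\le C\Delta^{-1}n^{-\kappa}.$$

### 4.2 Minimax Lower Bounds

Our main result is that the better of $\widehat\varepsilon_{\rm free}$ and $\widehat\varepsilon_{\rm sur}$ is always rate optimal.

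**Theorem 4.3.** *For either watermark, all $\Delta\in(0,1)$, $K\ge m+2$, $n\ge1$ and $\rho\in[0,1]$,*
$$
c\big(n^{-1/2}+\min\{\rho,r_n\}\big)\le R_n(\rho)\le C\big(n^{-1/2}+\min\{\rho,r_n\}\big).
$$
*For the Gumbel-max watermark without a surrogate, the constants are absolute:*
$$\frac1{144}\,n^{-\kappa}\le R_n(1)\le4\,n^{-\kappa}.$$

**Remark (comparing the watermarks).** Let $K\ge n^{1/4}$. For $\Delta\le1/2$ the two exponents are $1/4$ and $\kappa$. They cross at $\Delta=\tan^2(\pi/8)=3-2\sqrt2\approx0.17$, and the inverse transform is faster below this value. For $\Delta>1/2$ we have $m\ge3$, and Gumbel-max is faster because
$$
\frac12-\kappa=\frac1\pi\arcsin\frac{1-\Delta}{1+\Delta}\le\frac{1-\Delta}{2(1+\Delta)}<\frac1{2(2m-3)}\le\frac1{2m}.
$$

The logarithm in Theorem 4.1(c) cannot be removed when $r_n$ is polynomially slower than $n^{-1/2}$. This always holds for Gumbel-max. It holds for the inverse transform when $K$ is at least a power of $n$.

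**Theorem 4.4.** *Fix $\lambda\in(0,1/2)$ and $D>0$. Suppose that $K\ge m+2$, $r_n\ge n^{\lambda-1/2}$ and $n\ge n_0(\Delta,\lambda,D)$. There is a surrogate with the following property. Any estimator whose MAE is at most $D(n^{-1/2}+\mathcal E)$ throughout $\mathcal M_\Delta$ has MAE at least $c\sqrt\lambda\,r_{n/\log n}$ under some model in $\mathcal M_\Delta$.*

Both lower bounds come from imitating the null law by a signed mixture of watermarked laws. For a finite signed measure $\Sigma$ on $\mathcal P_\Delta$, let $\|\Sigma\|=|\Sigma|(\mathcal P_\Delta)$, $f_\Sigma=\int f_P\,d\Sigma(P)$ and $\mu_\Sigma=\int\mu_P\,d\Sigma(P)$.

**Proposition 4.5.** *For either watermark, $K\ge m+2$ and real $N\ge1$, there is a signed measure $\Sigma$ on $\mathcal P_\Delta$ such that*
$$
\|\Sigma\|\le\frac A{r_N},\qquad \Big\|\frac{f_\Sigma}{f_0}-1\Big\|_{L^2(\mu_0)}\le\frac{A'}{\sqrt N\,r_N},\qquad \int\|f_P\|_\infty\,d|\Sigma|(P)\le\frac{A''}{r_N}.
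$$
*The constants depend only on $m$, and for Gumbel-max $A=5$ and $A'=1$. There is also $P^\circ\in\mathcal P_\Delta$ with $\|f_{P^\circ}\|_\infty\le4m$.*

### 4.3 Nearly Deterministic Tokens

Li et al. assume that no $P_t$ is a point mass, without a quantitative gap. Letting $\Delta\to0$ in the last display of Theorem 4.3 shows that this alone allows no uniformly consistent estimator for Gumbel-max without a surrogate. A hard gap is not needed, however. For $\beta>0$, let $R_n^\beta$ be the minimax MAE without a surrogate over all instances of Model 1 such that
$$
\frac1n\sum_{t=1}^n\mathbb P\big(\max_wP_{t,w}>1-u\big)\le u^\beta\qquad\text{for all }0<u\le1/2. \tag{5}
$$

**Theorem 4.6.** *Let $n\ge5$, $K\ge4$ and $\bar\beta=\min\{\beta,1\}$. Up to constants that depend only on $\beta$,*
$$
R_n^\beta\asymp\begin{cases}(\log n)^{-2\beta}&\text{for Gumbel-max},\\[2pt] n^{-\bar\beta/(2+2\bar\beta)}&\text{for the inverse transform, provided }K\ge\sqrt n.\end{cases}
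$$

## 5 Discussion

In the worst case, a surrogate improves the rate only when its error is of smaller order than $r_n$. Without one, the choice of watermark matters greatly. Under (5), reaching accuracy $\tau$ takes a number of tokens polynomial in $1/\tau$ for the inverse transform, and $\exp(\Theta(\tau^{-1/(2\beta)}))$ tokens for Gumbel-max.

Our results have three limitations. As in [1], they concern estimators based on pivotal statistics; observing the whole pseudorandom vector can give faster rates on a fixed vocabulary [2]. The risk $R_n(\rho)$ is a worst case over surrogates, so a particular surrogate may allow more. Finally, the constants are not optimized, and we have not evaluated the estimators empirically.

# Appendices

## A Proofs of Theoretical Analysis

### A.1 Proof of Results in Section 3.2

**Proof of Lemma 3.1.** For $\operatorname{Re}s>0$ let $b_s(y)=\frac{s+1}2y^{(s-1)/2}$. For real $v\in L^2(0,1)$ define
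$$
\Phi_v(s)=\int_0^1v\,b_s\,dy=\frac{s+1}2\int_0^\infty\big[v(e^{-u})e^{-u/2}\big]e^{-su/2}\,du .
$$
The map from $v$ to the bracketed function is an isometry onto $L^2(0,\infty)$. Plancherel's theorem gives, for $x\ge0$,
$$
\int_0^1v(y)^2y^x\,dy=\frac1\pi\int_{\mathbb R}\frac{|\Phi_v(x+it)|^2}{(1+x)^2+t^2}\,dt, \tag{6}
$$
with boundary values understood at $x=0$.

By the Paley–Wiener theorem [17, Theorem 19.2], an analytic function on the right half-plane with bounded $L^2$ norms on vertical lines is the Laplace transform of a function in $L^2(0,\infty)$. This applies to $\phi(s)/(s+1)$. Hence $\phi=\Phi_v$ for some $v=v_\phi$, which is real because $\phi$ is real on $(0,\infty)$.

Since $f_P=\sum_wP_wb_{2/P_w-1}$, the formula for the mean follows. Taking $x=1/P_w-1$ in (6) gives $\int v^2y^{1/P_w-1}dy\le P_w\sup|\phi|^2$. Summing over $w$ bounds the second moment. ∎

**Proof of Lemma 3.2.** Reversing the order of the tokens and replacing $U$ by $1-U$ changes the sign of $U-(I-1)/L$ almost surely. Therefore
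$$F_P(x)=2\,\mathbb P\big(U-(I-1)/L>1-x\big).$$
This event requires $U=1-x+u$ with $0<u\le x$. For such $U$ it says $I-1<Lu$, that is, $I\le\lceil Lu\rceil$, that is, $U\le S_{\lceil Lu\rceil}$. This proves (4).

If $P$ is a point mass, $S_j$ equals $1$ with probability $j/K$ and $0$ otherwise. So $f_0(y)=2\lceil Ly\rceil/K\ge y$, which gives part 1. For any $P$ we have $\mathbb ES_j=j/K$, so $\mathbb P(S_j\ge1/2)\le2j/K$. This gives part 2.

For part 3, form $m-1$ disjoint groups of tokens, filling each until its mass first reaches $\gamma$. Each has mass below $\gamma+1-\Delta$. Since $1-(m-1)(\gamma+1-\Delta)=\gamma$, the procedure succeeds, and the remaining tokens form an $m$th group of mass at least $\gamma$.

Let $u\le x\le\gamma/2$ and $j=\lceil Lu\rceil$. Let $V_i$ be the fraction of the mass of group $i$ that lies in the first $j$ ranks. If $S_j\ge1-x$, then every $V_i\ge1/2$. The product $\prod_iV_i$ is a convex combination of indicators that $m$ distinct tokens all lie in the first $j$ ranks. Hence
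$$
\mathbb P(S_j\ge1-x)\le2^m\,\mathbb E\prod_{i=1}^mV_i=2^m\frac{j(j-1)\cdots(j-m+1)}{K(K-1)\cdots(K-m+1)}.
$$
The right side vanishes for $j=1$, so $F_P(\gamma/K)=0$. For $j\ge2$ we have $j/K\le2(j-1)/L\le2u$, so it is at most $(4u)^m$. Integrating in (4) completes the proof. ∎

### A.2 Proof of Theorem 4.1

Let $\mu_0(v)=1$, and suppose that $\mu_0(v^2)$ and all $\mu_{P_t}(v^2)$ are at most $V^2$. Over any block of $N$ consecutive positions,
$$
\frac1N\sum_tv(Y_t)=1-\varepsilon+\frac\varepsilon N\sum_t\mu_{P_t}(v)+\frac V{\sqrt N}\,\xi, \tag{7}
$$
where $\xi$ is a normalized sum of martingale differences. Its second moment, conditionally on the past of the block, is at most $1$.

**(a)** We prove the bound $C_0r_N$ for a block of length $N$, conditionally on its past.

For Gumbel-max, $\phi(1)=1$ and $\cosh(T\theta)\ge N^\kappa/2$. If $p\le1-\Delta$, then $(2/p-1)\cos\theta\ge1$. By (3) and Lemma 3.1, $|\mu_P(v_N)|\le2N^{-\kappa}$ on $\mathcal P_\Delta$, and we may take $V=2N^{1/2-\kappa}$. Then (7) gives $4N^{-\kappa}$.

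For the inverse transform, Lemma 3.2 and the trivial bound $F_P\le1$ give $F_P(x)\le Cx^{m+1}$ on all of $[0,1]$. So $\mu_P(v_N)\le C\delta^{m-1}$, and we may take $V=C/\delta$. If $\delta=N^{-1/(2m)}$, both error terms in (7) are $O(N^{-(m-1)/(2m)})$. If $\delta=\gamma/K$, the bias is zero and the noise is $O(K/\sqrt N)$.

**(b)** Let $\bar d=F_0(\delta_0)-\bar\mu[0,\delta_0]$, which is at least $F_0(\delta_0)/2$. The denominator of $\widehat\varepsilon_{\rm sur}$ differs from $\bar d$ by at most $D_{\rm TV}(\bar\mu,\widehat\mu)$. The numerator equals $\varepsilon\bar d$ plus a martingale average with second moment at most $1/n$. The MAE is therefore at most $2(\mathcal E+n^{-1/2})/F_0(\delta_0)$, and $F_0(\delta_0)\ge\delta_0^2/2$.

**(c)** By (a), each block estimate has error above $16C_0r_N$ with conditional probability at most $1/16$. At least half of the blocks do so with probability at most $2^B16^{-B/2}\le1/n$.

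Outside this event, the interval around $M$ contains $\varepsilon$. The projections then do not increase the error of $\widetilde\varepsilon$, and they leave an error of at most $32C_0r_N$. On the event itself the error is at most $1$. Finally $N\ge n/(6\log n)$, so $r_N\le\sqrt6\,r_{n/\log n}$. ∎

### A.3 Proof of Theorem 4.2

Fix one block and condition on its past. By (3), $|\phi_j|$ and $|\psi_j|$ are at most $\sigma_j\sqrt N$ on the half-plane. Also $\phi_j(1)=1$ and $\psi_j(1)=0$. As in (7),
$$X_j=1-\varepsilon+\alpha_j+\sigma_j\xi_j,\qquad W_j=\omega_j+\sigma_j\zeta_j,$$
where $\mathbb E\xi_j^2\le1$, $\mathbb E\zeta_j^2\le1$,
$$\alpha_j=\frac\varepsilon N\sum_t\sum_wP_{t,w}\,\phi_j(2/P_{t,w}-1),$$
and $\omega_j$ is the same expression with $\psi_j$ in place of $\phi_j$.

**Step 1: The proxy controls the bias.** Let $s=2/p-1$ with $p\le1-\Delta$. Then $(s-1)/(s+1)=1-p\in[\Delta,1]$, and $\phi_j(s)+\sigma_j\ge0$ by (3). So $\Delta(\phi_j(s)+\sigma_j)\le\psi_j(s)+\sigma_j$, which gives $|\phi_j(s)|\le(\psi_j(s)+2\sigma_j)/\Delta$. Averaging yields $|\alpha_j|\le(\omega_j+2\sigma_j)/\Delta$. Hence, for every $j$,
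$$
|1-X_j-\varepsilon|\le\Delta^{-1}\big[\,|W_j|+2\sigma_j+\sigma_j(|\xi_j|+|\zeta_j|)\,\big]. \tag{8}
$$

**Step 2: A tail bound.** Let $j_*=\lfloor T\theta\rfloor=\lfloor\kappa\log N\rfloor$ and $\sigma_*=\sigma_{j_*}\le2eN^{-\kappa}$. Since $\cos(j_*/T)\ge\cos\theta$, (3) gives $|\omega_{j_*}|\le\sigma_*$. Fix $x\ge2$. With probability at least $1-x^{-2}$ we have $|\zeta_{j_*}|\le x$, and then
$$|W_{\hat\jmath}|+\sigma_{\hat\jmath}\le|W_{j_*}|+\sigma_*\le2x\sigma_*.$$

Let $Z$ be the sum of $\sigma_j(|\xi_j|+|\zeta_j|)$ over all $j$ with $\sigma_j\le2x\sigma_*$. Since $e^{-j}\le\sigma_j\le2e^{-j}$, Minkowski's inequality gives $(\mathbb EZ^2)^{1/2}\le13x\sigma_*$. So $Z\le13x^2\sigma_*$ with probability at least $1-x^{-2}$.

On both events, (8) at $j=\hat\jmath$ is at most $(4x+13x^2)\sigma_*/\Delta\le15x^2\sigma_*/\Delta$. Thus, for $y\ge4$, the error of the block exceeds $15y\sigma_*/\Delta$ with conditional probability at most $2/y$.

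**Step 3: The median.** The error of the median exceeds this level only if the errors of two blocks do. This has probability at most $12/y^2$. Integrating over $y$ gives
$$\mathbb E|\widehat\varepsilon_{\rm ada}-\varepsilon|\le105\,\sigma_*/\Delta\le C\Delta^{-1}n^{-\kappa}.\qquad∎$$

### A.4 Proof of Proposition 4.5 for the Gumbel-max Watermark

Write $e_p(y)=y^{1/p-1}$ for $0<p\le1$ and $e_0=0$, so that $f_P=\sum_we_{P_w}$. Put $q=1/m$ and let $P^\circ$ be uniform on $m$ tokens. Then $f_{P^\circ}=me_q\le m$.

**Step 1: Isolating one token.** We show that each $e_p$ with $p\le1-\Delta$ equals $f_{\Sigma_p}$ for a signed measure with $\|\Sigma_p\|\le5$. It is carried by elements of $\mathcal P_\Delta$ with at most $m+2$ nonzero entries.

First let $p\le q$. Put $j=\mathbf 1\{2p>q\}$ and $p'=2p-jq\in[0,q]$. Append $m-2$ entries equal to $q$ to each of
$$(p,\ p,\ q-p,\ q-p)\qquad\text{and}\qquad(p',\ jq,\ q-p,\ q-p).$$
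This gives $P,P'\in\mathcal P_\Delta$ with
$$e_p=\tfrac12e_{p'}+\tfrac12\big(f_P-f_{P'}+\tfrac jmf_{P^\circ}\big).$$
Apply the same identity to $e_{p'}$ and iterate. Since $0\le e_{p'}\le1$, the series converges uniformly. Its coefficients have absolute sum at most $5/2$.

Now let $q<p\le1-\Delta$. Then $p<1/(m-1)\le2q$. Appending $m-2$ entries $q$ to $(p,2q-p)$ gives $P\in\mathcal P_\Delta$ with
$$e_p=f_P-\tfrac{m-2}mf_{P^\circ}-e_{2q-p}.$$
The first case applies to $e_{2q-p}$, so $\|\Sigma_p\|\le5$. The construction is measurable in $p$.

**Step 2: Imitating the null density.** Let $G$ be bounded and continuous on $0\le\operatorname{Re}z\le\pi/2$ and analytic inside. The Poisson formula for the strip [18] states that
$$
G(\theta)=\int_{\mathbb R}G(iu)k_0(u)\,du+\int_{\mathbb R}G(\tfrac\pi2+iu)k_1(u)\,du,
$$
where
$$
k_0(u)=\frac{\sin\theta\cos\theta}{\pi(\sinh^2u+\sin^2\theta)},\qquad k_1(u)=\frac{\sin\theta\cos\theta}{\pi(\sinh^2u+\cos^2\theta)}.
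$$
Put $a=1/\cos\theta$ and $T=(\log N)/\pi$, so that $e^{T\theta}=N^\kappa$. With $b_s$ and $\Phi_v$ as in A.1, define
$$h=N^\kappa\int_{\mathbb R}b_{a\cosh u}\,\cos(Tu)\,k_0(u)\,du.$$
The integral converges in the supremum norm, because $\|b_s\|_\infty\le s$ for $s\ge1$ and
$$
\int_{\mathbb R}a\cosh u\;k_0(u)\,du=\int_{\mathbb R}\frac{\sin\theta\,\cosh u}{\pi(\sinh^2u+\sin^2\theta)}\,du=1. \tag{9}
$$

Let $v$ be a real polynomial. Then $\Phi_v$ is a linear combination of the functions $(s+1)/(s+1+2k)$, $k\ge0$, so it is bounded and continuous on $\operatorname{Re}s\ge0$. Apply the Poisson formula to $G(z)=\Phi_v(a\cos z)e^{T(\theta-z)}$. The left side is $\int v\,dy$. By evenness in $u$, the first integral is $\int vh\,dy$. In the second integral substitute $t=a\sinh u$, which gives
$$k_1(u)\,du=\frac{\sin\theta}{\cosh u}\cdot\frac{dt}{\pi(1+t^2)}\le\frac{dt}{\pi(1+t^2)}.$$
By the Cauchy–Schwarz inequality and (6) at $x=0$,
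$$
\Big|\int_0^1v\,(1-h)\,dy\Big|\le N^{\kappa-1/2}\int_{\mathbb R}\frac{|\Phi_v(-it)|}{\pi(1+t^2)}\,dt\le N^{\kappa-1/2}\|v\|_2 .
$$
Polynomials are dense in $L^2(0,1)$, so $\|h-1\|_2\le N^{\kappa-1/2}=1/(\sqrt Nr_N)$.

**Step 3: Combining the two.** For $s\ge a$ put $p=2/(s+1)\le1-\Delta$. Then $b_s=e_p/p$ and $1/p\le s$. Replacing each $b_s$ in the definition of $h$ by $\Sigma_p/p$ defines a signed measure $\Sigma$ with $f_\Sigma=h$. By (9), $\|\Sigma\|\le5N^\kappa$. Every $P$ used has $\|f_P\|_\infty\le m+2$, so $A''=5(m+2)$ works. ∎

### A.5 Proof of Proposition 4.5 for the Inverse Transform Watermark

In this subsection constants depend only on $m$. Write $x^{\underline i}=x(x-1)\cdots(x-i+1)$. We use only NTP distributions whose entries are multiples of $1/L$.

**Step 1: A closed form.** Let $V$ be uniform on $[0,1]$ and independent of the order. By (4), $f_P$ on $(0,1)$ is twice the density of $1-S_{\lceil LV\rceil}+V$. So $f_P(y)$ depends only on $\ell=L-\lceil Ly\rceil\in\{0,\dots,L-1\}$, and as a function of $\ell$,
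$$
f_P(\ell)=2\sum_{j=1}^L\mathbb P(LS_j-j=\ell)=2\sum_{\emptyset\ne E\subseteq\mathcal W}\binom K{|E|}^{-1}\mathbf 1\Big\{\sum_{w\in E}(LP_w-1)=\ell\Big\}. \tag{10}
$$
The set $E=\mathcal W$ contributes nothing, since its sum is $-1$.

Let $k_{\max}=\lfloor(1-\Delta)L\rfloor\ge1$ and $R_b=\min\{L,bk_{\max}\}$. For $1\le b\le m$ and $b\le R\le R_b$, choose integers $k_1,\dots,k_b\in[1,k_{\max}]$ with sum $R$. Let $P_{b,R}\in\mathcal P_\Delta$ have

- $b$ *heavy* tokens, of probabilities $k_1/L,\dots,k_b/L$;
- $L-R$ *neutral* tokens, of probability $1/L$;
- $R+1-b$ tokens of probability zero.

To evaluate (10), use $\binom Kj^{-1}=(K+1)\int_0^1u^j(1-u)^{K-j}du$. Neutral tokens do not affect the indicator, and summing over them multiplies the integrand by $(u+1-u)^{L-R}=1$.

Suppose that the heavy tokens of $E$ are indexed by $B\subseteq\{1,\dots,b\}$, and put $i=|B|$ and $k_B=\sum_{j\in B}k_j$. The indicator requires exactly $z=k_B-i-\ell$ zero tokens, and $z\le R+1-b$ holds automatically. For $z\ge0$, these sets contribute to the sum in (10) the amount
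$$
(L+2)\binom{R+1-b}z\frac{(i+z)!\,(R+1-i-z)!}{(R+2)!}
=\frac{L+2}{(R+2)^{\underline{b+1}}}\,(k_B-\ell)^{\underline i}\,(R+1-k_B+\ell)^{\underline{b-i}} .
$$
The case $B=\emptyset$ arises only at $\ell=0$. After $E=\emptyset$ is removed, it contributes $\frac{L+2}{R+2}-1=\frac{L-R}{R+2}$.

For $i\ge1$ and integers $k\le L$ define the truncated powers
$$G_{i,k}(\ell)=L^{-i}\big((k-\ell)_+\big)^{\underline i}\in[0,1],$$
which vanish identically if $k<i$. We have shown that
$$
\frac{(R+2)^{\underline{b+1}}}{2(L+2)L^b}\,f_{P_{b,R}}(\ell)=\sum_{B\ne\emptyset}G_{|B|,k_B}(\ell)\prod_{j=0}^{b-|B|-1}\frac{R+1-k_B-j+\ell}L+\frac{(R+1)^{\underline b}(L-R)}{(L+2)L^b}\mathbf 1\{\ell=0\}. \tag{11}
$$
For $P^\circ=P_{1,k_{\max}}$ this gives $\|f_{P^\circ}\|_\infty\le4(L+2)/(k_{\max}+2)\le4m$.

**Step 2: Isolating one truncated power.** Say that a function has *cost* at most $c$ if it equals $f_\Sigma$ for a signed measure on $\mathcal P_\Delta$ with $\int\|f_P\|_\infty d|\Sigma|\le c$. Since $\|f_P\|_\infty\ge1$, the cost also bounds $\|\Sigma\|$. A multiple of a single $f_P$ has cost at most its supremum norm. We claim that
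$$G_{b,R}\ \text{has cost at most }C\qquad\text{for all }1\le b\le m\text{ and }R\le R_b. \tag{12}$$

By (10), the uniform distribution on $L$ tokens has a density proportional to $\mathbf 1\{\ell=0\}$. So this indicator has cost at most $1$.

Next, the identities $(x-i)x^{\underline i}=x^{\underline{i+1}}=(i+1)\sum_{x'=0}^{x-1}(x')^{\underline i}$ for integers $x\ge0$ give, for $0\le k\le L$,
$$
\frac\ell L\,G_{i,k}=\frac{k-i}L\,G_{i,k}-\frac{i+1}L\sum_{k'=0}^{k-1}G_{i,k'}. \tag{13}
$$
Thus, for $i\le m$, multiplying a linear combination of $\{G_{i,k}:k\le R_i\}$ by $\ell/L$ gives another such combination. The absolute sum of the coefficients grows by a factor of at most $i+2$.

We prove (12) by induction on $b$. We may assume $R\ge b$. The right side of (11) is bounded by $C$, so the left side has cost at most $C$. The last term has cost at most $2$. The term $B=\{1,\dots,b\}$ is $G_{b,R}$. Every other term has $1\le|B|<b$ and $k_B\le R_{|B|}$; there are none when $b=1$. Such a term is $G_{|B|,k_B}$ times fewer than $m$ factors of the form $c'+\ell/L$ with $0\le c'\le1$. By (13) and the induction hypothesis, it has cost at most $C$. Solving (11) for $G_{b,R}$ proves (12).

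**Step 3: Imitating the null density.** Put $x=L-\ell\in\{1,\dots,L\}$, so that $f_0=2x/K$.

For $t\in[0,1]$ let $p_t(u)=\prod_{i=0}^{m-1}(u-it)$. The translates $p_t(u-j)$, $j=1,\dots,m+1$, form a basis of the polynomials of degree at most $m$, because their successive differences have degrees $m,m-1,\dots,0$. Hence $u=\sum_jc_j(t)\,p_t(u-j)$. The coefficients $c_j$ are continuous on $[0,1]$, and so they are bounded.

For an integer $d\ge m$ define
$$
h=\frac2K\,d^{1-m}\sum_{j=1}^{m+1}c_j(1/d)\big((x-jd)_+\big)^{\underline m}=\frac{2L^m}{Kd^{m-1}}\sum_{j=1}^{m+1}c_j(1/d)\,G_{m,L-jd}.
$$
We have $R_m\ge L-m\ge L-d$. By (12), $h$ has cost at most $C(L/d)^{m-1}$.

Since $(x-jd)^{\underline m}=d^mp_{1/d}(x/d-j)$, we have $h=f_0$ for $x\ge(m+1)d$. Also $h=0$ for $x\le d$, and in between $|h|\le Cd/K\le Cf_0$. Therefore
$$\|h/f_0-1\|_{L^2(\mu_0)}\le C\,\mu_0\{x\le(m+1)d\}^{1/2}\le Cd/L.$$

Let $\delta=\max\{N^{-1/(2m)},1/K\}$, so that $r_N=1/(\delta\sqrt N)$. Take $d=m\lceil L\delta\rceil$, for which $\delta\le d/L\le3m\delta$. The error is at most $C\delta=C/(\sqrt Nr_N)$. Since $\delta^m\ge N^{-1/2}$, the cost is at most $C\delta^{1-m}\le C\delta\sqrt N=C/r_N$. ∎

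### A.6 Proofs of Theorems 4.3 and 4.4

If the $P_t$ are drawn independently from a law $\Lambda$, Model 1 produces i.i.d. statistics with law $(1-\varepsilon)\mu_0+\varepsilon\mu_\Lambda$. Suppose that two such laws $Q_0,Q_1$ have proportions that differ by $\tau$, and that $\chi^2(Q_1,Q_0)\le1/n$. Then $D_{\rm TV}(Q_0^{\otimes n},Q_1^{\otimes n})\le\frac12\sqrt{e-1}<\frac23$. The two MAEs of any estimator sum to at least $\tau(1-D_{\rm TV})$, so
$$\max_{i=0,1}\mathbb E_i|\widehat\varepsilon-\varepsilon_i|\ge\tau/6. \tag{14}$$

**Lemma A.1.** *Let $\Sigma$ be a signed measure on $\mathcal P_\Delta$ with $\|f_\Sigma/f_0-1\|_{L^2(\mu_0)}\le\eta$. Let $P^\circ\in\mathcal P_\Delta$ and $0<\tau\le1/(4\|\Sigma\|+4\eta)$. Put $\varepsilon_0=1/2$ and $\varepsilon_1=1/2+\tau$. There are probability measures $\Lambda_0,\Lambda_1$ on $\mathcal P_\Delta$ such that, with $Q_i=(1-\varepsilon_i)\mu_0+\varepsilon_i\mu_{\Lambda_i}$,*
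$$
\chi^2(Q_1,Q_0)\le16\tau^2\eta^2,\qquad \Lambda_i\le2\tau|\Sigma|+\delta_{P^\circ},\qquad D_{\rm TV}(\mu_{\Lambda_0},\mu_{\Lambda_1})\le2\tau(1+\eta).
$$

*Proof.* The total mass $z=\int f_\Sigma\,dy$ of $\Sigma$ satisfies $|z-1|\le\eta$. So $\Sigma'=\Sigma+(1-z)\delta_{P^\circ}$ has total mass $1$, and $1\le\|\Sigma'\|\le1/(4\tau)$. Let $\Sigma'=\Sigma'_+-\Sigma'_-$ be its Jordan decomposition, and put $w=1/2-\tau\|\Sigma'_-\|\ge1/4$. Define
$$\varepsilon_0\Lambda_0=\tau\Sigma'_-+w\,\delta_{P^\circ},\qquad \varepsilon_1\Lambda_1=\tau\Sigma'_++w\,\delta_{P^\circ}.$$
These are probability measures and satisfy the second claim.

We have $Q_1-Q_0=\tau(\mu_\Sigma-\mu_0)+\tau(1-z)\mu_{P^\circ}$ and $Q_0\ge\mu_0/2+\mu_{P^\circ}/4$. The triangle inequality in $L^2(Q_0)$ gives $\chi^2(Q_1,Q_0)^{1/2}\le(\sqrt2+2)\tau\eta$, which is the first claim.

The third follows from $\varepsilon_1(\mu_{\Lambda_1}-\mu_{\Lambda_0})=\tau(\mu_{\Sigma'}-\mu_{\Lambda_0})$ and $\|f_{\Sigma'}\|_1\le1+2\eta$. ∎

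Apply the lemma to $\Sigma$ and $P^\circ$ from Proposition 4.5, with $\eta=A'/(\sqrt Nr_N)\le A'$. Put $c_1=1/(4A+4A')$, which is $1/24$ for Gumbel-max. Every $0<\tau\le c_1r_N$ is then admissible and gives
$$\chi^2(Q_1,Q_0)\le1/N. \tag{15}$$

Take $\widehat\mu=\mu_{\Lambda_0}$ as the surrogate. Under model $i$, the density of $\bar\mu$ is an average of $n$ i.i.d. densities. Since $\|f_P\|_2^2\le\|f_P\|_\infty$,
$$
\mathbb E\,D_{\rm TV}(\bar\mu,\mu_{\Lambda_i})\le\Big(\frac1n\int\|f_P\|_\infty\,d\Lambda_i\Big)^{1/2}\le\Big(\frac{2c_1A''+4m}n\Big)^{1/2}.
$$
So for some $C_1$, the surrogate errors under the two models satisfy
$$\mathcal E_0\le C_1n^{-1/2},\qquad \mathcal E_1\le C_1(n^{-1/2}+\tau). \tag{16}$$

**Proof of Theorem 4.3.** The upper bounds follow from Theorem 4.1(a) and (b).

For the lower bound, first take $P_t\equiv P^\circ$ and $\widehat\mu=\mu_{P^\circ}$, so that $\mathcal E=0$. Compare the proportions $1/2$ and $1/2+\tau$ with $\tau=1/(2\sqrt n)$. The divergence is
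$$2\tau^2\int\frac{(f_{P^\circ}-f_0)^2}{f_{P^\circ}+f_0}\,dy\le4\tau^2=\frac1n.$$
By (14), $R_n(\rho)\ge1/(12\sqrt n)$ for every $\rho$. This suffices when $\rho<2C_1n^{-1/2}$.

Otherwise take $N=n$ and $\tau=\min\{c_1r_n,\rho/(2C_1)\}$. By (16), both models have $\mathcal E\le\rho$. By (14) and (15), $R_n(\rho)\ge\tau/6$. Together with the previous bound, this proves the general lower bound.

For $\rho=1$ the constraint is vacuous, so we may take $\tau=c_1r_n$. For Gumbel-max this gives $R_n(1)\ge n^{-\kappa}/144$. ∎

**Proof of Theorem 4.4.** Take $N=2n/(\lambda\log n)$, which lies in $[1,n]$ for large $n$. Take $\tau=c_1r_N\ge c_1n^{\lambda-1/2}$, and use the two models and the surrogate constructed above.

By (16), the estimator has MAE at most $D(1+C_1)n^{-1/2}$ under model $0$. By Markov's inequality, the event $E=\{|\widehat\varepsilon-1/2|\ge\tau/2\}$ has $Q_0^{\otimes n}(E)=O(n^{-\lambda})$. By (15) and the Cauchy–Schwarz inequality,
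$$Q_1^{\otimes n}(E)^2\le(1+1/N)^n\,Q_0^{\otimes n}(E)\le n^{\lambda/2}Q_0^{\otimes n}(E)\le1/4$$
for large $n$. Outside $E$, the error under model $1$ is at least $\tau/2$. The MAE under that model is therefore at least $\tau/4$. Finally, $r_N\ge\sqrt{\lambda/2}\;r_{n/\log n}$. ∎

### A.7 Proof of Theorem 4.6

Write $\Gamma_t=1-\max_wP_{t,w}$. Condition (5) implies $\frac1n\sum_t\mathbb P(\Gamma_t<u)\le(2u)^\beta$ for all $u>0$.

**Upper bound for Gumbel-max.** Let $k=\lfloor2\beta\rfloor+1$ and $T=(\log n)/(2\pi k)$. Define
$$\phi(\cos z)=\Big(\frac{\sinh(Tz)}{Tz}\Big)^k,\qquad|\operatorname{Re}z|<\pi/2.$$
Then $\phi(1)=1$. Since $|\sinh\zeta/\zeta|\le e^{|\operatorname{Re}\zeta|}$, we have $\sup|\phi|\le n^{1/4}$.

If $2/p-1=\cosh u$ with $u\ge0$, then $\tanh^2(u/2)=1-p$, so $u\ge\sqrt{1-p}$. Lemma 3.1 therefore gives $|\mu_{P_t}(v_\phi)|\le\min\{1,(T^2\Gamma_t)^{-k/2}\}$. By (7), the estimator $1-\frac1n\sum_tv_\phi(Y_t)$ has MAE at most
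$$
n^{-1/4}+\int_0^1\frac1n\sum_t\mathbb P\big(\Gamma_t<T^{-2}y^{-2/k}\big)\,dy\le n^{-1/4}+\frac{2^\beta T^{-2\beta}}{1-2\beta/k}.
$$
This is $O((\log n)^{-2\beta})$.

**Upper bound for the inverse transform.** Use $v=\mathbf 1\{y\le\delta\}/F_0(\delta)$ with $\delta=\frac18n^{-1/(2+2\bar\beta)}$. If $\Gamma_t\ge4\delta$, apply part 3 of Lemma 3.2 with $\Delta=4\delta$, for which $m=2$ and $\gamma=2\delta$. It gives $\mu_{P_t}(v)\le32\delta$. In all cases $\mu_{P_t}(v)\le2$ and $\mu_{P_t}(v^2)\le4/\delta^2$, by parts 1 and 2. By (5) and (7), the MAE is at most
$$32\delta+2(4\delta)^\beta+\frac2{\delta\sqrt n}=O\big(n^{-\bar\beta/(2+2\bar\beta)}\big).$$

**Lower bounds.** We use Lemma A.1 with some $\Delta\le1/2$ and $P^\circ=(1/2,1/2,0,\dots,0)$. The resulting models satisfy (5) whenever
$$2\tau\|\Sigma\|\le\Delta^\beta. \tag{17}$$
Indeed, the left side of (5) is zero for $u\le\Delta$, and it is at most $2\tau\|\Sigma\|$ for $\Delta<u\le1/2$.

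For Gumbel-max take $\Delta=(\log n)^{-2}$ and $N=n$. Then $r_n\ge e^{-2/\pi}>1/2$, so Proposition 4.5 gives $\|\Sigma\|\le10$. The choice $\tau=\Delta^\beta/48$ satisfies $\tau\le c_1r_n$ and (17). By (14) and (15), $R_n^\beta\ge(\log n)^{-2\beta}/288$.

For the inverse transform with $\beta\ge1$, every model in $\mathcal M_{1/2}$ satisfies (5). Theorem 4.3 then gives the lower bound $cn^{-1/4}$.

For $\beta<1$, keep $\delta$ as above and put $d=\lceil L\delta\rceil$ and $\Delta=d/L\le1/2$. Since $K\ge\sqrt n$, we have $\Delta\asymp n^{-1/(2+2\beta)}$. In the notation of A.5, $m=2$ and $R_1=L-d$. By (12), the function
$$h=\frac2K\big[2(x-d)_+-(x-2d)_+\big]=\frac{2L}K\big(2G_{1,L-d}-G_{1,L-2d}\big)$$
equals $f_\Sigma$ for a signed measure whose norm is bounded by an absolute constant. It satisfies $0\le h\le f_0$, with $h=f_0$ for $x\ge2d$. So Lemma A.1 applies with $\eta=C\Delta$ for an absolute constant $C$. Take $\tau=c\Delta^\beta$ with $c$ small. Then $\tau$ is admissible, (17) holds, and $16\tau^2\eta^2\le1/n$. By (14),
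$$R_n^\beta\ge\tau/6\asymp n^{-\beta/(2+2\beta)}.\qquad∎$$
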